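# Exact Worst-Case Smoothing Thresholds for Decentralized Smoothing ADMM on Every Connected Graph

Claude

*Autonomous unpublished manuscript*

**Abstract**—Sensor networks can fit sparse quantile regression models without pooling their data by running the decentralized smoothing ADMM (DSAD) of Mirzaeifard, Ghaderyan and Werner. Its guarantee ties the smoothing constant $\beta$ to the penalty constants $c,d$ and the total variation weight $\omega$ through $\beta c\ge\sqrt{3/2}$ and $\beta d\ge\sqrt{20}\,\omega$. This letter determines how far both conditions can be relaxed. On every connected graph, the worst-case thresholds are $\beta c\ge1/2$ and $\beta d\ge\frac14(\sqrt{\nu^2+32\nu}-\nu)\,\omega$, where $\nu$ is the largest eigenvalue of the normalized Laplacian. If both hold and no local design matrix has a zero column, a weighted sum of squared stationarity residuals is finite and every limit point is stationary for the total variation problem. If either fails, we construct median regression data, for all sufficiently large $\omega$ with $d/\omega$ fixed, on which DSAD started from zero has a residual bounded away from zero, multipliers that do not converge, and a selected support that is wrong in a positive fraction of the iterations.

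## I. Introduction

Quantile regression with the minimax concave penalty (MCP) [2] or the smoothly clipped absolute deviation (SCAD) [3] gives sparse models that tolerate heavy-tailed noise. Its objective is neither smooth nor convex, which makes it difficult to minimize over a network. DSAD [1], building on the centralized method of [4], couples neighboring nodes through a total variation term. It smooths both this term and the loss, and it performs one coordinate sweep per communication round.

Smoothing biases the estimates, and large penalty parameters shorten the steps. One would like both to be small, but the analysis in [1] bounds their products from below. It leaves open whether these bounds are needed and whether the network should affect them.

General ADMM theory does not settle these questions. For multi-block ADMM with a smooth convex last block, a penalty above $\sqrt2$ times the gradient's Lipschitz constant suffices [5], [6]. With frozen parameters, this corresponds to $\beta c>1/\sqrt2$ and $\beta d>2\sqrt2\,\omega$. For two blocks the factor drops to one, and it is tight if the non-smooth term may be arbitrarily non-convex [7]. That result covers neither a coordinate sweep nor a changing smoothing radius. The counterexamples of [8], [9] show that three-block ADMM can fail, but they do not locate a smoothing threshold. The recent distributed variant [10] uses a coordinator and fixed smoothing.

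We show that the exact worst-case conditions are

$$
\beta c\ge\frac12,\qquad \beta d\ge\vartheta\,\omega,\qquad \vartheta=\frac{\sqrt{\nu^2+32\nu}-\nu}{4}.\tag{1}
$$

The contributions of this letter are:

- A descent inequality that holds throughout (1), including its boundary, whenever the local designs have no zero column. Since $\vartheta<2$, the edge penalty may lie below the Lipschitz constant of the smoothed total variation gradient.
- Counterexamples outside (1) on every connected graph, for the median and sufficiently large $\omega$. They apply to the nonlinear, time-varying algorithm started from zero. In particular, no increase of one product compensates for a deficit in the other.

***Mathematical Notations:*** Vectors and matrices are bold. We write $(\cdot)^{\mathrm T}$ and $(\cdot)^*$ for the transpose and conjugate transpose, and $\operatorname{tril}$ for the lower triangular part including the diagonal. The map $\operatorname{clip}_b$ projects onto $[-b,b]$. The norm $\|\cdot\|$ is Euclidean, $\partial$ is the subdifferential, and a superscript $k$ on a variable is an iteration index.

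## II. Problem Formulation

Consider a connected graph with $L\ge2$ nodes and edge set $\mathcal E$. Node $l$ has neighbors $\mathcal N_l$ and degree $D_l$. The normalized Laplacian has spectrum $\Sigma\subset[0,\nu]$, where $0,\nu\in\Sigma$ and $1<\nu\le2$.

Node $l$ holds $\mathbf y_l\in\mathbb R^M$ and $\mathbf X_l\in\mathbb R^{M\times(P+1)}$, whose last column $\mathbf 1$ carries an unpenalized intercept. With the check loss $\rho_\tau(\mathbf z)=\frac12\|\mathbf z\|_1+(\tau-\frac12)\mathbf 1^{\mathrm T}\mathbf z$, the objective is

$$
F(\mathbf w)=\sum_l\big[\rho_\tau(\mathbf y_l-\mathbf X_l\mathbf w_l)+MP_{\lambda,\gamma}(\mathbf w_l)\big]+\omega\sum_{\{l,j\}\in\mathcal E}\|\mathbf w_l-\mathbf w_j\|_1.\tag{2}
$$

The penalty $P_{\lambda,\gamma}$ is MCP or SCAD. It is separable, non-negative, zero at zero, $\rho$-weakly convex, and $\lambda$-Lipschitz in each coordinate. Put $\omega_0=\max\{\tau,1-\tau\}\max_l\|\mathbf X_l^{\mathrm T}\|_\infty+M\lambda$.

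Let $f_\mu$ sum, over the entries of its argument, the function equal to $|z|$ for $|z|\ge\mu$ and to $z^2/(2\mu)+\mu/2$ otherwise. The smoothed augmented Lagrangian is

$$
\begin{aligned}
&\sum_l\Big[\tfrac12f_\mu(\mathbf z_l)+(\tau-\tfrac12)\mathbf 1^{\mathrm T}\mathbf z_l+MP_{\lambda,\gamma}(\mathbf w_l)+\boldsymbol\Psi_l^{\mathrm T}(\mathbf z_l+\mathbf X_l\mathbf w_l-\mathbf y_l)+\tfrac{\sigma_\Psi}2\|\mathbf z_l+\mathbf X_l\mathbf w_l-\mathbf y_l\|^2\Big]\\
&+\omega\sum_{\{l,j\}\in\mathcal E}f_\mu(\mathbf g_{lj}-\mathbf g_{jl})+\sum_l\sum_{j\in\mathcal N_l}\Big[\boldsymbol\xi_{lj}^{\mathrm T}(\mathbf w_l-\mathbf g_{lj})+\tfrac{\sigma_\xi}2\|\mathbf w_l-\mathbf g_{lj}\|^2\Big].
\end{aligned}
$$

Iteration $k$ of DSAD minimizes this function over the entries of each $\mathbf w_l$ in order, and then over $(\mathbf z,\mathbf g)$. It then updates $\boldsymbol\Psi$ and $\boldsymbol\xi$ by dual ascent with steps $\sigma_\Psi$ and $\sigma_\xi$. The parameters are

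$$
\sigma_\Psi^k=ct_k,\qquad\sigma_\xi^k=dt_k,\qquad\mu^k=\beta/t_k,\qquad \beta,c,d>0.\tag{3}
$$

In [1], $t_k=\sqrt k$. We allow any non-decreasing schedule with $t_1=1$, $t_k\to\infty$, $\sum_k1/t_k=\infty$ and $q_k:=t_{k+1}/t_k\to1$.

We first eliminate $\mathbf z$ and $\mathbf g$. Write $F=R+\sum_ib_i|e_i|$, where $R$ collects the penalties and the linear parts of the losses. Each $e_i$ is affine in $\mathbf w$, with gradient $\mathbf a_i$. There are two kinds of terms:

| Term | $e_i$ is an entry of | Multiplier $\psi_i$ is an entry of | $b_i$ | $\sigma_i$ | $\kappa_i$ |
|---|---|---|---|---|---|
| Sample | $\mathbf X_l\mathbf w_l-\mathbf y_l$ | $\boldsymbol\Psi_l+(\tau-\frac12)\mathbf 1$ | $1/2$ | $c$ | $\kappa_\Psi=1/(2\beta c)$ |
| Edge, $l<j$ | $\mathbf w_l-\mathbf w_j$ | $\boldsymbol\xi_{lj}$ | $\omega$ | $d/2$ | $\kappa_\xi=2\omega/(\beta d)$ |

Let $r_i^k=\psi_i^k-\psi_i^{k-1}$ and $\theta_i=\kappa_i/(1+\kappa_i)$. Optimality in $\mathbf g$ gives $\boldsymbol\xi_{lj}=-\boldsymbol\xi_{jl}$ after one iteration. By the dual updates, the corresponding entry of $-\mathbf z_l^k$ or $\mathbf g_{lj}^k-\mathbf g_{jl}^k$ is then $e_i^k-r_i^k/(\sigma_it_k)$. Optimality in $(\mathbf z,\mathbf g)$ becomes $\psi_i^k=\operatorname{clip}_{b_i}(\kappa_i(\sigma_it_ke_i^k-r_i^k))$, or equivalently

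$$
\psi_i^k=\operatorname{clip}_{b_i}\big(\theta_i(\psi_i^{k-1}+\sigma_it_ke_i^k)\big).\tag{4}
$$

The optimality conditions of the sweep are

$$
t_{k+1}\mathbf N(\mathbf w^{k+1}-\mathbf w^k)+\sum_i\mathbf a_i(\psi_i^k+q_kr_i^k)+\mathbf v^{k+1}=\mathbf 0,\qquad\mathbf v^{k+1}\in\partial R(\mathbf w^{k+1}),\tag{5}
$$

where $\mathbf N$ is block diagonal with blocks $c\operatorname{tril}(\mathbf X_l^{\mathrm T}\mathbf X_l)+dD_l\mathbf I$. Equations (4) and (5) hold for $k\ge2$, and for $k\ge1$ if all variables start at zero.

The argument of the clip in (4) equals $\theta_i\psi_i^{k-1}+(1-\theta_i)b_ie_i^k/\mu^k$. Since $|\psi_i^{k-1}|\le b_i$, three facts follow.

- **(F1)** No clipping occurs if $|e_i^k|\le\mu^k$.
- **(F2)** A multiplier at $\pm b_i$ stays there while $\pm e_i^k\ge\mu^k$.
- **(F3)** Clipping changes its argument by at most $\sigma_it_k|e_i^k|$.

We measure progress by the residual

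$$
E_k=t_{k+1}\|\mathbf w^{k+1}-\mathbf w^k\|+\|\mathbf r^k\|.\tag{6}
$$

By (5), the stationarity error $\mathbf v^{k+1}+\sum_i\mathbf a_i\psi_i^k$ is $O(E_k)$. Finally, put $\delta(\kappa)=\kappa^2-\kappa/2$. Condition (1) is equivalent to

$$
\delta(\kappa_\Psi)\le\tfrac12,\qquad\delta(\kappa_\xi)\le\tfrac2\nu.\tag{7}
$$

## III. Exact Smoothing Thresholds

### A. Above the thresholds

We assign a storage function to each term, in the spirit of dissipativity analysis [11]. It is essentially that term's share of the augmented Lagrangian, with a different weight on the squared constraint violation.

**Lemma 1 (Dissipation).** *Fix a term and drop its index. Let $\bar\kappa=\max\{\kappa,1\}$, $x=\sigma t_{k+1}(e^{k+1}-e^k)$, and*

$$
V^k=\psi^ke^k+\frac1{\sigma t_k}\Big[\Big(\bar\kappa-\frac1{2\bar\kappa}\Big)(r^k)^2-\frac{(\psi^k)^2}{2\kappa}\Big].
$$

*For $k\ge2$, with constants independent of $k$, we have $\psi^ke^k=b|e^k|+O(1/t_k)$ and*

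$$
\sigma t_{k+1}(V^{k+1}-V^k)\le(\psi^k+q_kr^k)x+\delta(\bar\kappa)x^2+O(q_k-1),\tag{8}
$$

$$
|r^{k+1}|\le\theta(|r^k|+|x|)+O(q_k-1).\tag{9}
$$

*Proof.* The multipliers and $\partial R$ are bounded and $\mathbf N$ is invertible, so $x$ is bounded by (5). By (4), the number $n^k=\sigma t_ke^k-r^k-\psi^k/\kappa$ lies in the normal cone of $[-b,b]$ at $\psi^k$. Hence $\psi^kn^k=b|n^k|$, which gives the first claim.

Write $r=r^k$ and $r'=r^{k+1}$. Normality gives $r'n^k\le0\le r'n^{k+1}$. Thus $r'(n^{k+1}-q_kn^k)\ge0$, that is,

$$
r'\big(x-r'+r-r'/\kappa+O(q_k-1)\big)\ge0.\tag{10}
$$

This implies (9). Next,

$$
\sigma t_{k+1}(\psi^{k+1}e^{k+1}-\psi^ke^k)=\psi^{k+1}x+q_kr'(n^k+r+\psi^k/\kappa).
$$

Using $r'n^k\le0$ and $\kappa\le\bar\kappa$, we find that $\sigma t_{k+1}(V^{k+1}-V^k)-(\psi^k+q_kr)x$ is at most

$$
(r'-r)x+rr'-\frac{r'^2}{2\bar\kappa}+\Big(\bar\kappa-\frac1{2\bar\kappa}\Big)(r'^2-r^2)+O(q_k-1).
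$$

Add $(2\bar\kappa-1)r'(x-r'+r-r'/\bar\kappa)$, which is at least $-O(q_k-1)$ by (10). The quadratic terms then sum exactly to $\delta(\bar\kappa)x^2-Q(r'-\bar\kappa x,\,r-\bar\kappa x)$, where

$$
Q(a,a')=(\bar\kappa+1)a^2-2\bar\kappa aa'+\Big(\bar\kappa-\frac1{2\bar\kappa}\Big)a'^2.
$$

The determinant of $Q$ is $(2\bar\kappa+1)(\bar\kappa-1)/(2\bar\kappa)\ge0$. Thus $Q\ge0$, and (8) follows. ∎

**Theorem 1 (Sufficiency).** *Let $\tau\in(0,1)$, suppose that no $\mathbf X_l$ has a zero column, and assume (1). From any initialization,*

$$
\sum_kE_k^2/t_k<\infty .
$$

*Hence $\liminf_kE_k=0$. For $t_k=\sqrt k$, the root mean square of $E_k,\dots,E_{2k}$ is $o(k^{-1/4})$. Every limit point of $\mathbf w^k$ is stationary for (2). If $\omega>L\omega_0$, every limit point is also a consensus and a stationary point of the pooled problem.*

*Proof.* We proceed in two steps.

*Step 1. Descent:* Let $\boldsymbol\Delta=\mathbf w^{k+1}-\mathbf w^k$, and let $a>0$ be the smallest squared column norm among the $\mathbf X_l$. Then

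$$
\boldsymbol\Delta^{\mathrm T}\mathbf N\boldsymbol\Delta\ge\frac{ca}2\|\boldsymbol\Delta\|^2+\frac c2\sum_l\|\mathbf X_l\boldsymbol\Delta_l\|^2+d\sum_lD_l\|\boldsymbol\Delta_l\|^2.
$$

Since $\delta(1)=1/2\le2/\nu$, condition (7) also holds with $\bar\kappa$ in place of $\kappa$. Moreover, $\sum_{\mathcal E}\|\boldsymbol\Delta_l-\boldsymbol\Delta_j\|^2\le\nu\sum_lD_l\|\boldsymbol\Delta_l\|^2$. The last two terms of the display therefore dominate $\sum_i\sigma_i\delta(\bar\kappa_i)(\mathbf a_i^{\mathrm T}\boldsymbol\Delta)^2$.

Set $\Phi^k=R(\mathbf w^k)+\sum_iV_i^k$. Weak convexity of $R$, (5) and (8) give

$$
\Phi^{k+1}-\Phi^k\le-\tfrac12(cat_{k+1}-M\rho)\|\boldsymbol\Delta\|^2+O(1/t_k-1/t_{k+1}).
$$

The errors telescope, and $\Phi^k=F(\mathbf w^k)+O(1/t_k)$ is bounded below. Hence $\sum_kt_{k+1}\|\mathbf w^{k+1}-\mathbf w^k\|^2<\infty$.

Squaring (9) gives $(r^{k+1})^2\le\theta(r^k)^2+O(x^2+(q_k-1)^2)$. Dividing by $t_{k+1}$ and summing shows that $\sum_k\|\mathbf r^k\|^2/t_k<\infty$, because $\theta<1$. This proves the claims about $E_k$.

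*Step 2. Limit points:* Suppose $\mathbf w^k$ converges along a subsequence on which $E_k\to0$. By Lemma 1, any limit of $\psi_i^k$ along it is a subgradient of $b_i|\cdot|$ at the limit of $e_i^k$. Equation (5) then shows that the limit of $\mathbf w^k$ is stationary.

Now let $\mathbf w^{k_n}\to\bar{\mathbf w}$ along any subsequence, and fix $\alpha>0$. Take the shortest window starting at $k_n$ on which $\sum1/t_k\ge\alpha$. The minimum of $E_k$ over this window tends to zero. The iterates in it stay within $O(\alpha)+o(1)$ of $\bar{\mathbf w}$, since the steps are $O(1/t_k)$. Thus stationary points lie arbitrarily close to $\bar{\mathbf w}$. They form a closed set, so $\bar{\mathbf w}$ is stationary.

Finally, sum the stationarity conditions for one coordinate over the nodes where that coordinate is largest. Internal edges cancel, each outgoing edge contributes $\omega$, and each node contributes at most $\omega_0$ in modulus. If $\omega>L\omega_0$, there is no outgoing edge, so consensus holds. Summing over all nodes gives pooled stationarity. ∎

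This summability is the type of bound that the descent argument of [1] provides. We do not claim convergence of the whole sequence.

### B. Below the thresholds

As in [8], we begin with an unstable eigenvalue. Here that is not enough, because clipping might return the iterates to a stable subspace. We therefore tune the data so that clipping limits the oscillation but cannot stop it.

The construction uses outliers. A sample with a very large residual has a constant multiplier, yet it still contributes to $\mathbf N$. Accordingly, call a pair of Hermitian $P\times P$ matrices $\mathbf 0\prec\mathbf H\prec\boldsymbol\Gamma$ a *design*. The matrix $\boldsymbol\Gamma$ will be the scaled Gram matrix of all samples, and $\mathbf H$ that of the samples with zero response. A design defines the linear recursion

$$
\begin{aligned}
\boldsymbol\pi_{\Psi,l}^k&=\theta_\Psi(\boldsymbol\pi_{\Psi,l}^{k-1}+\mathbf H\mathbf u_l^k),\\
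\boldsymbol\pi_{\xi,l}^k&=\theta_\xi\Big(\boldsymbol\pi_{\xi,l}^{k-1}+\frac1{2D_l}\sum_{j\in\mathcal N_l}(\mathbf u_l^k-\mathbf u_j^k)\Big),\\
(\mathbf I+\operatorname{tril}\boldsymbol\Gamma)(\mathbf u_l^{k+1}-q_k\mathbf u_l^k)&=-(1+q_k)\boldsymbol\pi_l^k+q_k\boldsymbol\pi_l^{k-1},
\end{aligned}\tag{11}
$$

where $\boldsymbol\pi=\boldsymbol\pi_\Psi+\boldsymbol\pi_\xi$. For the state $\mathbf s^k=(\mathbf u^k,\boldsymbol\pi_\Psi^{k-1},\boldsymbol\pi_\xi^{k-1})$, this reads $\mathbf s^{k+1}=\mathbf A_k\mathbf s^k$. Here $\mathbf A_k\to\mathbf A$, the matrix obtained with $q_k=1$. The design is *stable* if $\mathbf A$ has spectral radius below one.

Diagonalizing the graph operator splits $\mathbf A$ into blocks indexed by the eigenvalues $\nu'\in\Sigma$. Eliminating $\boldsymbol\pi$ by a Schur complement shows that the eigenvalues of a block in $|\zeta|\ge1$ are, with multiplicity, the zeros of $\det[(\zeta-1)\mathbf Z(\zeta)]$, where

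$$
\mathbf Z=\mathbf I+\operatorname{tril}\boldsymbol\Gamma+h_\Psi\mathbf H+\frac{\nu'}2h_\xi\mathbf I,\qquad h(\zeta)=\frac\kappa{\zeta-1}+\frac{\kappa(1-\kappa)}{(1+\kappa)\zeta-\kappa}.\tag{12}
$$

The functions $h_\Psi$ and $h_\xi$ use $\kappa_\Psi$ and $\kappa_\xi$. The point $\zeta=1$ is never an eigenvalue, since $\kappa_\Psi\mathbf H+\frac{\nu'}2\kappa_\xi\mathbf I\succ\mathbf 0$.

The only finite zero of $h$ is $1/2$. On $|\zeta|\ge1$ we have $\operatorname{Re}\frac1{\zeta-1}\ge-\frac12$, with equality on the unit circle. Hence $\operatorname{Re}h$ is bounded below there, and

$$
\operatorname{Re}h(\zeta)\to-\delta(\kappa)\quad\text{as }\zeta\to1\text{ along the unit circle}.\tag{13}
$$

This is the same constant as in Lemma 1.

**Lemma 2 (Instability).** *If (1) fails, some design is not stable.*

*Proof.* Take $\Gamma_{pq}=\mathbf x_p^*\mathbf x_q$ for complex vectors $\mathbf x_1,\dots,\mathbf x_P$, and $\mathbf H=\eta\boldsymbol\Gamma$ with $0<\eta\le1$. For $|\zeta|>1$, put $Z_0=1+\frac{\nu'}2h_\xi(\zeta)$ and

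$$
\mathbf T=(\mathbf I+\mathbf x_P\mathbf x_P^*/Z_0)^{-1}\cdots(\mathbf I+\mathbf x_1\mathbf x_1^*/Z_0)^{-1}.
$$

Suppose $\mathbf T$ has the eigenvalue $1+1/(\eta h_\Psi(\zeta))$, with eigenvector $\boldsymbol\varphi_0$. Let $\boldsymbol\varphi_p$ be its image under the $p$ rightmost factors, and set $v_p=-\mathbf x_p^*\boldsymbol\varphi_p/Z_0$. Then $\boldsymbol\varphi_p-\boldsymbol\varphi_{p-1}=\mathbf x_pv_p$ and $\boldsymbol\varphi_0=\eta h_\Psi\sum_p\mathbf x_pv_p$. Thus $\mathbf v\neq\mathbf 0$ and $(\mathbf Z\mathbf v)_p=Z_0v_p+\mathbf x_p^*\boldsymbol\varphi_p=0$.

So $\mathbf A$ has an eigenvalue outside the unit circle. This persists for the design $(\mathbf H+\epsilon\mathbf I,\boldsymbol\Gamma+2\epsilon\mathbf I)$ with $\epsilon>0$ small. It remains to find such a $\mathbf T$.

*Case 1: $\delta(\kappa_\Psi)>1/2$.* Take $\nu'=0$ and $\eta=1$, so that $Z_0=1$. We have $|1+1/h|<1$ exactly when $\operatorname{Re}h<-1/2$. By (13), the open set $\{1+1/h_\Psi(\zeta):|\zeta|>1\}$ therefore meets the open unit disc. It suffices to show that the attainable eigenvalues of $\mathbf T$ are dense in that disc.

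For this we use Pancharatnam's geometric phase [12]. In $\mathbb C^2$, long vectors $\mathbf x_p$ make the factors approach arbitrary rank-one orthogonal projections. Project successively onto $(\cos\alpha,e^{2\pi\mathrm ij/J}\sin\alpha)$ for $j=1,\dots,J$. The product has the eigenvalue

$$
(\cos^2\alpha+e^{-2\pi\mathrm i/J}\sin^2\alpha)^J\longrightarrow e^{-2\pi\mathrm i\sin^2\alpha}\qquad(J\to\infty).
$$

Two further orthogonal vectors of squared length $a$ divide the product by $1+a$. Varying $\alpha$ and $a$ proves density.

*Case 2: $\delta(\kappa_\xi)>2/\nu$.* Take $\nu'=\nu$. By (13) and the open mapping theorem, some $|\zeta|>1$ has $\operatorname{Re}Z_0<0$ and $\operatorname{Im}Z_0\ne0$. Take scalars $x_p=\sqrt a$, so that $T=(1+a/Z_0)^{-P}$.

Let $a$ range over a compact interval inside $(0,-2\operatorname{Re}Z_0)$. There $|1+a/Z_0|<1$, and $\arg(1+a/Z_0)$ is strictly monotone. For large $P$, the curve $a\mapsto h_\Psi(\zeta)(T-1)$ therefore has modulus above one and makes a full turn around the origin. At some $a$ it equals $1/\eta$ with $\eta\in(0,1)$, as required. ∎

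We next need a design on the stability boundary at which all critical eigenvalues cross the unit circle together.

**Lemma 3 (Critical design).** *If (1) fails, there are real matrices $\boldsymbol\Gamma$ and $\mathbf B\succeq\mathbf 0$, and constants $\varrho<1$ and $c_0>0$, with the following property. For every small $\epsilon>0$ there are real designs $(\mathbf H_\pm,\boldsymbol\Gamma)$ with $\mathbf H_+-\mathbf H_-=\epsilon\mathbf B$ such that:*

1. *The design $(\mathbf H_-,\boldsymbol\Gamma)$ is stable.*
2. *The matrix $\mathbf A$ of $(\mathbf H_+,\boldsymbol\Gamma)$ has an invariant splitting $\mathbf s=\mathbf s_++\mathbf s_-$ whose first subspace is non-trivial. In a norm with $\|\mathbf s\|_*=\|\mathbf s_+\|_*+\|\mathbf s_-\|_*$, and for some $g=g(\epsilon)\in(0,1]$,*

$$
\|\mathbf A\mathbf s_+\|_*\ge(1+g)\|\mathbf s_+\|_*,\qquad\|\mathbf A\mathbf s_-\|_*\le\varrho\|\mathbf s_-\|_*,\qquad\|(\mathbf A-\mathbf I)\mathbf s\|_*\ge c_0\|\mathbf s\|_*.
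$$

*This norm is equivalent to the Euclidean norm uniformly in $\epsilon$.*

*Proof.* We close a feedback loop around a stable system of large gain, as in the necessity part of the small-gain theorem [13].

*Step 1. A stable design of large gain:* Let $(\mathbf H',\boldsymbol\Gamma')$ come from Lemma 2. Since $\operatorname{Re}h$ is bounded below, the design $(\mathbf H',\boldsymbol\Gamma'+\alpha\mathbf I)$ has $\operatorname{Re}\mathbf v^*\mathbf Z\mathbf v>0$ for all $\mathbf v\ne\mathbf 0$ when $\alpha$ is large. It is then stable.

Let $\alpha_*\ge0$ be the largest value at which this design is not stable. Its matrix $\mathbf Z$ is singular at some $\nu'$ and some $\zeta\ne1$ with $|\zeta|\ge1$. At that point, some entry $(\mathbf Z^{-1})_{ij}$ is unbounded as $\alpha\downarrow\alpha_*$. From now on, $\mathbf Z$ refers to a value $\alpha>\alpha_*$.

In the same way, fix $\alpha_0\ge3$ such that the scalar design $(1,\alpha_0)$ is stable, and denote its function (12) by $Z_\circ$. The ratio $S=2h_\Psi/Z_\circ$ is analytic and bounded on $|\zeta|\ge1$. Fix $\eta_0\in(0,1/2)$ with $\eta_0|S|\le1/2$ there for every $\nu'$.

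*Step 2. Closing the loop:* Add a first coordinate $0$ and a last coordinate $P+1$. With unit vectors $\mathbf e_p$ and $\chi\in\mathbb C$, let $\mathbf x=\mathbf e_0+\mathbf e_{P+1}$ and $\mathbf C=\chi(\mathbf e_j\mathbf e_0^{\mathrm T}+\mathbf e_{P+1}\mathbf e_i^{\mathrm T})$. Define

$$
\boldsymbol\Gamma=\operatorname{diag}(\alpha_0,\boldsymbol\Gamma'+\alpha\mathbf I,\alpha_0)+\mathbf C+\mathbf C^*,\qquad\mathbf H_\eta=\operatorname{diag}(1,\mathbf H',1)+\eta\,\mathbf x\mathbf x^{\mathrm T}.
$$

For $0\le\eta\le1/2$, this is a design whenever $|\chi|$ is below a bound independent of $\alpha$. Its matrix (12) is block lower triangular at $\eta=0$. By the rank-one determinant formula, its determinant for $\eta$ near $\eta_0$ is

$$
Z_\circ^2\,\det\mathbf Z\,(1+\eta S)\,(1-\chi^2G_\eta),\qquad G_\eta=-\frac{h_\Psi\,(\mathbf Z^{-1})_{ij}}{Z_\circ^2\,(1/\eta+S)}.
$$

The function $G_\eta$ is analytic on $|\zeta|\ge1$ and vanishes at $1$ and at infinity. The eigenvalues in $|\zeta|\ge1$ are thus the solutions of $\chi^2G_\eta=1$.

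Choose $\chi$ so that $\chi^2G_{\eta_0}=1$ at a maximizer of $|G_{\eta_0}|$ over $\nu'\in\Sigma$ and $|\zeta|\ge1$. By Step 1, a suitable $\alpha$ makes $|\chi|$ as small as needed. Fix this $\alpha$.

*Step 3. Crossing:* Since $\operatorname{Re}(1/\eta+S)>0$, the modulus $|G_\eta|$ increases strictly with $\eta$ wherever it is non-zero. The design is therefore stable for $\eta$ slightly below $\eta_0$.

At $\eta_0$, each solution of $\chi^2G_{\eta_0}=1$ maximizes $|G_{\eta_0}|$, so it lies on the unit circle. We apply Jack's lemma [14], with $\zeta$ replaced by $1/\zeta$. It states that if $G\not\equiv0$ is analytic on $|\zeta|\ge1$ and vanishes at infinity, then $\zeta G'/G$ is real and at most $-1$ at every maximizer of $|G|$. Each critical eigenvalue is thus simple within its block, and implicit differentiation gives

$$
\frac{\mathrm d\log|\zeta|}{\mathrm d\eta}=\Big(-\frac{\zeta G_{\eta_0}'}{G_{\eta_0}}\Big)^{-1}\operatorname{Re}\frac1{\eta_0(1+\eta_0S)}>0.
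$$

Take $\mathbf H_\pm=\mathbf H_{\eta_0\pm\epsilon}$. All critical eigenvalues move outside the circle, and the others remain in a fixed closed disc of radius smaller than some $\varrho<1$.

Let $\|\mathbf s_+\|_*$ be the sum of the moduli of the coordinates along the critical eigenvectors, and let $\|\mathbf s_-\|_*=\sum_{n\ge0}\varrho^{-n}\|\mathbf A^n\mathbf s_-\|$. The eigenvectors and spectral projections are continuous at $\epsilon=0$, so the norm equivalence is uniform. The constant $c_0$ exists because $1$ is not an eigenvalue at $\epsilon=0$.

Finally, replace each complex coordinate by two consecutive real ones. Hermitian matrices become symmetric, and their order is preserved. Their diagonal $2\times2$ blocks are multiples of the identity, so this operation commutes with $\operatorname{tril}$. It therefore turns (11) into the recursion of a real design. ∎

> **Construction 1: Data for persistent oscillation**
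>
> Form a list of samples $(\mathbf x,y)$ in four groups. Each group contains the mirror image $(-\mathbf x,-y)$ of each of its samples, and its Gram matrix is $\sum\mathbf x\mathbf x^{\mathrm T}$.
>
> 1. *Inliers* have $y=0$ and Gram matrix $\mathbf H_-$. Their rows can be made arbitrarily short by splitting.
> 2. *Limiters* have $y=0$ and Gram matrix $\epsilon\mathbf B$.
> 3. *Starters* are four samples with row $\varsigma\mathbf x_\circ$, and their mirror images. The four responses are $(y_0+\Delta,\,y_0-\Delta,\,-y_0,\,-y_0)$ at one node $l_0$, and $(Y,Y,-Y,-Y)$ elsewhere.
> 4. *Outliers* have Gram matrix $\boldsymbol\Gamma-\mathbf H_+-8\varsigma^2\mathbf x_\circ\mathbf x_\circ^{\mathrm T}$, which is positive definite for small $\varsigma$. Each row occurs equally often with responses $Y$ and $-Y$.
>
> Give node $l$ exactly $D_l$ copies of the list, with covariates multiplied by $\Omega=\sqrt{d/c}$. Pad with samples $(\mathbf 0,0)$ to a common size $M$, and append the intercept.

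**Theorem 2 (Necessity).** *Let $\tau=1/2$. Fix the graph, the schedule, an MCP or SCAD penalty, and values of $\beta$, $c$ and $d/\omega$ that violate (1). There are $P$ and $M$ such that, for all sufficiently large $\omega$, Construction 1 gives data with the following properties. Each $\mathbf X_l$ has full column rank, $\omega>L\omega_0$, and $\mathbf 0$ is the unique minimizer of (2). DSAD, with all variables started at zero, satisfies:*

*(a) $\liminf_kE_k>0$.*

*(b) The multipliers $\boldsymbol\Psi^k$ do not converge, and $\limsup_kt_{k+1}\|\mathbf w^{k+1}-\mathbf w^k\|>0$.*

*(c) For some $J$, every sufficiently late run of $J$ iterations includes one with a non-zero penalized coefficient.*

*Proof.* The free parameters are fixed in the order in which they are needed.

*Step 1. Reduction:* The responses attached to each row sum to zero. Hence $\mathbf X_l^{\mathrm T}\mathbf y_l=\mathbf 0$ and $\mathbf w^1=\mathbf 0$. The intercept column is orthogonal to the other columns. While the intercepts vanish, mirrored samples have opposite multipliers. By (5), the intercepts therefore stay zero, and we drop them.

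Put $\mathbf u_l^k=c\Omega t_k\mathbf w_l^k$, so that a sample has $ct_ke^k=\mathbf x^{\mathrm T}\mathbf u_l^k-ct_ky$. Let $\boldsymbol\pi_{\Psi,l}$ be the sum of $\mathbf x\psi$ over one copy of the inliers and limiters, and let $\boldsymbol\pi_{\xi,l}=(\Omega D_l)^{-1}\sum_j\boldsymbol\xi_{lj}$. Consider the following condition.

**(C)** No inlier or edge term is clipped, and each sample with response $\pm Y$ has multiplier $\mp1/2$.

While (C) holds, the multipliers of the samples with responses $\pm Y$ cancel. Equations (4) and (5) then give

$$
\mathbf s^{k+1}=\mathbf A_k\mathbf s^k+\mathbf n^k+\boldsymbol\phi^k+\boldsymbol\iota^k,\qquad\mathbf s^1=\mathbf 0,\tag{14}
$$

where $\mathbf A_k$ belongs to $(\mathbf H_+,\boldsymbol\Gamma)$. The term $\mathbf n^k$ comes from clipping the limiters, $\boldsymbol\phi^k$ from the starters at $l_0$, and $\boldsymbol\iota^k=O(M\lambda/\Omega)$ from the sparse penalty.

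Together with (4) for the limiters and starters, (14) is a closed system with input $\boldsymbol\iota$. It does not involve $Y$, $\Omega$ or the lengths of the inlier rows. We analyze it for arbitrary inputs with $\|\boldsymbol\iota^k\|_*\le\bar\iota\le1$, and verify (C) in Step 5.

*Step 2. The state is bounded:* Remove the limiters from $\boldsymbol\pi_\Psi$. What remains follows (11) for the stable design $(\mathbf H_-,\boldsymbol\Gamma)$, with an input that is bounded because $|\psi|\le1/2$. The matrices of this recursion converge to a stable one. Hence $\|\mathbf s^k\|\le U$ for all $k$, with $U$ independent of $\varsigma\le1$ and of the input.

*Step 3. An oscillation cannot die out:* By (F3), clipping changes $\boldsymbol\pi_{\Psi,l}^k$ by at most $\epsilon\operatorname{tr}(\mathbf B)\|\mathbf u_l^k\|$. Thus $\|\mathbf n^k\|_*\le C\epsilon\|\mathbf s^k\|_*$, with $C$ independent of $\epsilon$. Fix $\epsilon$, and then $K_0$, so that for $k\ge K_0$,

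$$
C\epsilon\le\min\Big\{\frac{1-\varrho}8,\frac{c_0}4\Big\},\qquad\|\mathbf A_k-\mathbf A\|_*\le\min\Big\{\frac{1-\varrho}8,\frac{c_0}4,\frac g4\Big\}.
$$

By (F1), there is $r_0>0$ such that $\mathbf n^k=\mathbf 0$ whenever $\|\mathbf s^k\|_*\le r_0$.

Define the 1-Lipschitz cone function $\Lambda(\mathbf s)=\|\mathbf s_+\|_*-\|\mathbf s_-\|_*$. If $\Lambda(\mathbf s)\ge0$, Lemma 3 gives

$$
\Lambda(\mathbf A\mathbf s)\ge\Lambda(\mathbf s)+\frac g2\|\mathbf s\|_*\qquad\text{and}\qquad\Lambda(\mathbf A\mathbf s)\ge\frac{1-\varrho}2\|\mathbf s\|_*.
$$

Use the first bound when $\|\mathbf s^k\|_*\le r_0$ and the second otherwise. Whenever $k\ge K_0$, $\boldsymbol\phi^k=\mathbf 0$ and $\Lambda(\mathbf s^k)\ge0$, we obtain

$$
\Lambda(\mathbf s^{k+1})\ge\min\Big\{\Big(1+\frac g4\Big)\Lambda(\mathbf s^k),\ \frac{1-\varrho}4r_0\Big\}-\bar\iota.\tag{15}
$$

*Step 4. The oscillation starts:* Some state of the form $(\mathbf u,\mathbf 0,\mathbf 0)$ has $\mathbf s_+\ne\mathbf 0$. Otherwise, a left eigenvector of $\mathbf A$ with eigenvalue outside the unit circle would vanish on all such states. By (11), its eigenvalue would then be $\theta_\Psi$ or $\theta_\xi$, which is impossible.

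By linearity, we can choose such a state $\mathbf s_\circ$ supported on one node $l_0$. Set $\mathbf x_\circ=(\mathbf I+\operatorname{tril}\boldsymbol\Gamma)\mathbf u_{l_0}$. Since $\mathbf I-2\mathbf A$ is invertible on the expanding subspace, we can fix $n$ with $\Lambda(\mathbf A^n(\mathbf I-2\mathbf A)\mathbf s_\circ)>0$. By continuity, for some large $K\ge\max\{K_0,2\}$ the vector

$$
\tilde{\mathbf s}=\mathbf A_{K+n+1}\cdots\mathbf A_{K+2}\big(q_{K+1}\mathbf I-(1+q_K)\mathbf A_{K+1}\big)\mathbf s_\circ
$$

also has $\Lambda(\tilde{\mathbf s})>0$. Put $K'=K+n+2$.

Let $m_0=0$ and $m_k=\theta_\Psi(m_{k-1}+ct_k)$. This sequence increases strictly, and $m_k\le1/(2\mu^k)$. By (4) and (F2), a sample with constant residual $-y$ has multiplier $-\operatorname{clip}_{1/2}(m_ky)$. Take $y_0=1/(2m_K)$, and take $\Delta>0$ so small that

$$
m_{K-1}(y_0+\Delta)<\tfrac12<m_{K+1}(y_0-\Delta).
$$

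With constant residuals, the four starter multipliers sum to $m_K\Delta$ at iteration $K$ and to zero at every other iteration.

Now let $\varsigma\to0$ with $\boldsymbol\iota=\mathbf 0$. Up to iteration $K'$, the state is $O(\varsigma)$. Hence the limiters are not clipped, and the starter residuals are $-y+O(\varsigma^2)$. It follows that

$$
\mathbf s^{K'}/(2\varsigma m_K\Delta)\to\tilde{\mathbf s},
$$

so $\Lambda(\mathbf s^{K'})>0$ for small $\varsigma$.

For any admissible input, Step 2 shows that a starter residual differs from $-y$ by at most $\varsigma\|\mathbf x_\circ\|U/(ct_k)$. For small $\varsigma$, all starters are therefore clipped at iteration $K+1$. They remain clipped by (F2), because $y_0-\Delta>\mu^{K+1}$. Thus $\boldsymbol\phi^k=\mathbf 0$ for $k\ge K+2$.

Fix such a $\varsigma$. Let $2\Lambda_0$ be the smaller of $(1-\varrho)r_0/4$ and the zero-input value of $\Lambda(\mathbf s^{K'})$. Fix $\bar\iota\in(0,\min\{g,c_0\}\Lambda_0/4]$ so small that $\Lambda(\mathbf s^{K'})\ge\Lambda_0$ for all admissible inputs. Then (15) gives

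$$
\|\mathbf s^k\|_*\ge\Lambda(\mathbf s^k)\ge\Lambda_0\qquad\text{for all }k\ge K'.\tag{16}
$$

*Step 5. Verification of (C):* Split the inliers until $\|\mathbf x\|U\le c\beta$ for each of their rows. Take $Y$ with $\theta_\Psi(cY-U\max\|\mathbf x\|-\frac12)>\frac12$. These choices fix $M$. Then take $\omega$, and with it $\Omega$, so large that $2U\le c\beta\Omega$ and $\|\boldsymbol\iota^k\|_*\le\bar\iota$.

By (F1) and (4), the bound $\|\mathbf u^k\|\le U$ now implies (C) at iteration $k$. By Step 2, condition (C) up to iteration $k$ implies $\|\mathbf u^{k+1}\|\le U$. So (C) always holds, and DSAD follows (14).

Since $\omega$ is proportional to $\Omega^2$ while $\omega_0=O(\Omega)$, we also have $\omega>L\omega_0$ for large $\omega$. The inliers give each $\mathbf X_l$ full column rank. Near zero, the starters and outliers contribute a constant to each local loss, and the remaining samples contribute a norm. By convexity, zero is the unique minimizer of each local loss, and hence of (2).

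*Step 6. Consequences:* By (14), (16) and Lemma 3, for $k\ge K'$,

$$
\|\mathbf s^{k+1}-\mathbf s^k\|_*\ge\frac{c_0}2\|\mathbf s^k\|_*-\bar\iota\ge\frac{c_0\Lambda_0}4.\tag{17}
$$

Since $\mathbf u^{k+1}-\mathbf u^k=c\Omega t_{k+1}(\mathbf w^{k+1}-\mathbf w^k)+(q_k-1)\mathbf u^k$, the left side is $O(E_k)+o(1)$. This proves (a).

If $\boldsymbol\Psi^k$ converged, the unclipped inlier recursion would make $\mathbf H_-\mathbf u_l^k$ converge. Then $\mathbf u^k$, $\boldsymbol\pi_\xi^k$ and $\mathbf s^k$ would converge, contradicting (17). If $t_{k+1}\|\mathbf w^{k+1}-\mathbf w^k\|\to0$, then (9) would give $E_k\to0$, contradicting (a). This proves (b).

While $\mathbf u^k=\mathbf 0$, the vectors $\boldsymbol\pi_\Psi$ and $\boldsymbol\pi_\xi$ shrink by the factors $\theta_\Psi$ and $\theta_\xi$ at each iteration. Step 2 and (16) bound the length of any such run after $K'$, which proves (c). ∎

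In these examples $\mathbf w^k=O(1/t_k)$, so the estimates do approach the minimizer. The failures concern multiplier convergence, recognition of the zero coefficients, and the $o(k^{-3/4})$ decay of the increments stated in [1] for $t_k=\sqrt k$. The examples are worst-case, and their dimension depends on the parameters. For a fixed $P$ or for typical data, smaller values may work.

## IV. Numerical Values

The table evaluates (1). No simulation is involved.

| Network | $\nu$ | Smallest $\beta c$ | Smallest $\beta d/\omega$ |
|---|---|---|---|
| Bipartite, such as a tree or grid | $2$ | $0.5$ | $(\sqrt{17}-1)/2\approx1.562$ |
| Triangle | $3/2$ | $0.5$ | $1.397$ |
| Complete, $L=30$ | $30/29$ | $0.5$ | $1.203$ |
| Complete, $L\to\infty$ | $\to1$ | $0.5$ | $\to(\sqrt{33}-1)/4\approx1.186$ |
| Sufficient conditions of [1] | any | $1.225$ | $4.472$ |

The first row is the best rule that needs no knowledge of the graph. With the values $c=\sqrt{3/2}$ and $d=\sqrt{20}\,\omega$ used in [1], the constant $\beta$ can be lowered from $1$ to $1/\sqrt6$, and in the worst case no further. The smoothing radius then reaches a given level in one sixth as many iterations.

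## V. Conclusion

This letter determined the worst-case smoothing thresholds of DSAD on every connected graph. The loss threshold is universal, and the total variation threshold depends on the network only through the largest normalized Laplacian eigenvalue. At or above both, for designs without zero columns, the weighted squared residuals are summable and all limit points are stationary. Below either, there are median regression problems with a large total variation weight on which the multipliers oscillate indefinitely and zero coefficients keep being selected.

## References

[1] R. Mirzaeifard, D. Ghaderyan, and S. Werner, "Decentralized smoothing ADMM for quantile regression with non-convex sparse penalties," arXiv:2408.01307, 2024.

[2] C.-H. Zhang, "Nearly unbiased variable selection under minimax concave penalty," *Ann. Statist.*, vol. 38, 2010.

[3] J. Fan and R. Li, "Variable selection via nonconcave penalized likelihood and its oracle properties," *J. Amer. Statist. Assoc.*, vol. 96, 2001.

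[4] R. Mirzaeifard, N. K. D. Venkategowda, V. C. Gogineni, and S. Werner, "Smoothing ADMM for sparse-penalized quantile regression with non-convex penalties," arXiv:2309.03094, 2023.

[5] T. Lin, S. Ma, and S. Zhang, "Iteration complexity analysis of multi-block ADMM for a family of convex minimization without strong convexity," arXiv:1504.03087, 2015.

[6] M. Hong, Z.-Q. Luo, and M. Razaviyayn, "Convergence analysis of alternating direction method of multipliers for a family of nonconvex problems," *SIAM J. Optim.*, vol. 26, 2016.

[7] A. Themelis and P. Patrinos, "Douglas–Rachford splitting and ADMM for nonconvex optimization: Tight convergence results," *SIAM J. Optim.*, vol. 30, 2020.

[8] C. Chen, B. He, Y. Ye, and X. Yuan, "The direct extension of ADMM for multi-block convex minimization problems is not necessarily convergent," *Math. Program.*, vol. 155, 2016.

[9] K. Xu and X. Wang, "AI-assisted discovery and construction of a counterexample to the convergence of three-block ADMM with the identity matrix as its third constraint block," arXiv:2608.14396, 2026.

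[10] R. Liang and X. Wu, "Distributed stochastic smoothing ADMM for penalized quantile regression," arXiv:2608.09220, 2026.

[11] B. Hu and L. Lessard, "Dissipativity theory for Nesterov's accelerated method," in *Proc. ICML*, 2017.

[12] S. Pancharatnam, "Generalized theory of interference, and its applications," *Proc. Indian Acad. Sci. A*, vol. 44, 1956.

[13] K. Zhou, J. C. Doyle, and K. Glover, *Robust and Optimal Control*. Prentice Hall, 1996.

[14] I. S. Jack, "Functions starlike and convex of order α," *J. London Math. Soc.*, ser. 2, vol. 3, 1971.
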